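\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,algorithm,algorithmic,hyperref}

\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vh}{{\boldsymbol h}}
\newcommand{\vy}{{\boldsymbol y}}
\newcommand{\vz}{{\boldsymbol z}}
\newcommand{\vd}{{\boldsymbol d}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\vw}{{\boldsymbol w}}
\newcommand{\vs}{{\boldsymbol s}}
\newcommand{\vb}{{\boldsymbol b}}
\newcommand{\vB}{{\boldsymbol B}}
\newcommand{\vrho}{{\boldsymbol \rho}}
\newcommand{\vdel}{{\boldsymbol \delta}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\ee}{{\mathbf e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\avg}{avg}
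\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Blind Deconvolution under Unknown Random Masks]{Recovery Guarantees and Minimax Rates for Blind Deconvolution under Unknown Random Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a kernel $\vh$ and a signal $\vx$ with $n$ entries from $L$ noisy observations $\vh\circledast(\vd_l\odot\vx)$ when the random masks $\vd_l$ are themselves unknown. The masks have i.i.d.\ subgaussian entries and the noise is Gaussian. The Fourier coefficients of $\vh$ need only be nonzero and no smaller than the noise level. We give an efficient algorithm that estimates $\vh$ and $|\vx|^2$ up to shift and scaling. Its error is controlled by the coherence of $\vx$ and by an effective resistance built from the spectrum of $|\vx|^2$. For every bounded aperiodic two-dimensional scene, $O(\log n)$ unknown masks give any fixed accuracy. For Gaussian masks and positive, Lipschitz, aperiodic scenes, the minimax mean squared error for the kernel has order $\min\{1,(\log n)/L\}$ in dimension two and $\min\{1,n/L\}$ in dimension one. The two-dimensional upper bound extends to kernels with a known connected pass band, if the lowest Fourier coefficients of $|\vx|^2$ stay away from zero. Finally, suppose that the mask distribution has an atom, as Rademacher and quaternary masks do. For bounded aperiodic two-dimensional scenes, $O(\log^4 n)$ unknown masks and one convex program then give recovery that is exact without noise and stable under small noise.
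\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem Setup}
Let $G=\Z_N^D$ with $N\ge2$, and put $n=N^D$. Vectors are indexed by $G$, so $D=1$ describes signals and $D=2$ describes images. In random mask imaging one observes
\begin{equation}\label{eq:model}
\vy_l=\vh\circledast(\vd_l\odot\vx)+\vz_l,\qquad l=1,\dots,L,
\end{equation}
where $\circledast$ is circular convolution, $\odot$ is the entrywise product, and both the kernel $\vh$ and the signal $\vx$ are unknown.

The guarantees for \eqref{eq:model} in \cite{BR,LS,LX} use every entry of every mask $\vd_l$. This is a strong requirement. A medium that blurs the light leaving an object often also scrambles the light that illuminates it, and then only the statistics of the masks are available. In this paper the masks are \emph{not observed}. Their entries are independent copies of a random variable of the following kind, whose law need not be known either.

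\begin{defn}\label{def:g}
A complex random variable $g$ is admissible with parameter $\nu$ if $\E g=0$, $\E|g|^2=1$ and $\E\exp(|g|^2/\nu^2)\le e$.
\end{defn}

This class contains the bounded masks of Li and Xia \cite[Definition 1.1]{LX}. It also contains the standard complex Gaussian law $\mathcal{CN}(0,1)$, the usual model for a speckle field.

We normalize $\|\vx\|_2=1$. The noise vectors $\vz_l\sim\mathcal{CN}(0,\sigma^2\boldsymbol I/n)$ are independent of each other and of the masks, and $\sigma\ge0$ is known. The signal-to-noise ratio at the frequency $k$ is then $|\widehat h(k)|^2/\sigma^2$. Our assumption on the kernel is
\begin{equation}\label{eq:snr}
\widehat h(k)\ne0\quad\text{and}\quad|\widehat h(k)|\ge\sigma .
\end{equation}
We impose it for all $k\in G$, except in Theorem \ref{thm:band}. It does not restrict the support of $\vh$ or the phases of $\widehat\vh$.

A shift of $\vh$ can be compensated by the opposite shift of $\vx$. If $g$ is rotation invariant, the phases of $\vx$ do not affect the law of the data. We therefore estimate $\vh$ and the intensity $\vrho:=|\vx|^2$ up to shift and scaling, and we set
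\[
\dist(\vh^\#,\vh):=\min_{\alpha\in\C,\ \tau\in G}\frac{\|\alpha S_\tau\vh^\#-\vh\|_2}{\|\vh\|_2}\in[0,1],
\]
where $(S_\tau\vv)_j=v_{j-\tau}$. We ask two questions.
\begin{enumerate}[(i)]
\item How many unknown masks are needed to estimate $\vh$, and does an efficient algorithm attain this number?
\item For the discrete masks used in \cite{BR,LS,LX}, are exact and stable recovery still possible when the masks are unknown?
\end{enumerate}

\subsection{Related Works}
\subsubsection{Known Masks}
Let $\mu=\|\widehat\vh\|_\infty^2/\|\vh\|_2^2$. For Rademacher masks, Bahmani and Romberg \cite{BR} proved exact recovery by nuclear norm minimization from order $\mu\log^2n\log(n/\mu)\log\log n$ masks. Ling and Strohmer \cite{LS} treated invertible kernels by linear least squares with order $\log^2n$ masks. Li and Xia \cite{LX} extended the convex theory to all bounded mask distributions and studied its noise amplification. They also obtained an $O(\log n)$ bound for short kernels and separated sparse signals with a large entry. All of these estimators take the masks as input.

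\subsubsection{Unknown Masks}
Imaging under unknown illumination with a \emph{known} kernel is analysed in \cite{Idier}. With an unknown kernel, \eqref{eq:model} is the model behind recent methods for imaging through scattering media \cite{CTR,WSK}. Weinberg, Sunray and Katz \cite{WSK} reconstruct megapixel images from 150 frames. Their derivation replaces the empirical covariance of the masks by the identity, although this matrix has rank at most $L\ll n$. We know of no finite-sample guarantee for these methods.

The idea of reading phase differences from correlations between nearby frequencies is due to Knox and Thompson \cite{KT}. Paulraj and Kailath \cite{PK} used the same structure to calibrate sensor arrays. Eldar, Liao and Tang \cite{ELT} analysed a one-dimensional version with off-grid sources, and their error bound grows polynomially with the size of the array. They point out phase wrapping and finite-sample bias as difficulties in using redundant phase differences.

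When real-valued differences are observed with independent centered errors, the logarithmic growth of the least squares error on a square grid is classical \cite{Fried,Noll}. The inverse Laplacian also governs the Cram\'er--Rao bound for synchronization \cite{BSAB}. Abbe et al.\ \cite{AMMSS} adapted the Mermin--Wagner argument to show that planar phase synchronization fails at a fixed noise level, and our lower bound uses a perturbation of that type. In our problem the errors on all edges come from the same few frames, and each direction carries an unknown offset.

For constant $\vx$ and Bernoulli--Gaussian masks, \eqref{eq:model} is multichannel sparse blind deconvolution. Wang and Chi \cite{WC} require order $n\log^4n$ channels and restrictions on the kernel. For general well-conditioned kernels, \cite{QLZ} and \cite{SC} require about $n^5$ and $n^{4.5}$ channels. We borrow from \cite{WC,QLZ} the use of a linearly constrained $\ell_1$ program for the inverse filter. Our results need a nonconstant $|\vx|$, so they do not cover that model.

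\subsection{Our Contributions}
For Question (i), we attach to $\vx$ an electrical network on the frequencies, with conductances $|\widehat\rho(t)|^2$. Theorem \ref{thm:upper} bounds the mean squared error of Algorithm \ref{alg} by a constant times $\mu_x^2R/L$. Here $\mu_x=n\|\vx\|_\infty^2$, and $R$ is the average resistance of the part of the network that is visible from $L$ frames. For Gaussian masks and signals with no small entries, Theorem \ref{thm:lower} bounds the error of every estimator from below by the resistance of the whole network.

The bounds match for positive, Lipschitz, aperiodic scenes (Corollary \ref{cor}). With Gaussian masks, such a scene requires order $\log n$ unknown masks in dimension two and order $n$ in dimension one. With a smaller order of masks, every estimator is asymptotically uncorrelated with a kernel that has random Fourier phases. The two-dimensional upper bound needs no smoothness and holds for every admissible mask law. Theorem \ref{thm:band} gives a version for band-limited kernels.

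For Question (ii), Theorem \ref{thm:exact} treats every admissible law with an atom. For a bounded aperiodic two-dimensional scene, $O(\log^4n)$ noiseless frames determine the kernel and all the masked images $\vd_l\odot\vx$, up to a common shift and scaling, through a convex program. Under small noise the error is linear in the noise level.

The upper bounds rest on two steps. The first removes the bias of the measured phase differences and leaves errors whose linear combinations obey the same moment bounds as independent ones. The second reduces phase synchronization with unknown offsets \emph{exactly} to a linear problem.

The results have limits. The bounds are weak for very sparse $\vx$, because $\mu_x$ is then large. The noise is random and not adversarial. The lower bounds concern Gaussian masks, and we do not claim that the power in $\log^4n$ is optimal.

\subsection{Notations and Definitions}
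Put $\chi_j(k)=\exp(-2\pi\ii\langle j,k\rangle/N)$ and $\widehat v(k)=\sum_jv_j\chi_j(k)$. The standard generators of $G$ are $\ee_1,\dots,\ee_D$, and $\vdel_j$ is the unit vector at $j$. We write $|j|$ for the Euclidean norm of the representative of $j$ in $(-N/2,N/2]^D$. The symbol $\avg$ denotes a uniform average, and $\langle\vu,\vv\rangle=\vu^*\vv$. Let $\sgn z=z/|z|$ with $\sgn0=1$, and let $\Arg z\in(-\pi,\pi]$.

For a function $f$ on $G$, let $\nabla_tf(k)=f(k+t)-f(k)$, with adjoint $\nabla_t^*=\nabla_{-t}$. The pseudoinverse of $\Delta$ is $\Delta^+$. For a random variable, $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ depend only on $\nu$. Throughout,
\[
\Lambda:=\log(nL),\qquad \mu_x:=n\|\vx\|_\infty^2,\qquad r(t):=\widehat\rho(t).
\]

\begin{defn}
For $\gamma\ge0$, the resistance of $\vx$ at level $\gamma$ is
\[
R_\gamma(\vx):=\frac1n\sum_{j\ne0}\Big(\sum_{t:\,|r(t)|\ge\gamma}|r(t)|^2\,|1-\chi_j(t)|^2\Big)^{-1}\in(0,\infty].
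\]
\end{defn}

Join each $k\in G$ to $k+t$ by a conductance $|r(t)|^2$ whenever $|r(t)|\ge\gamma$. Then $2R_\gamma(\vx)$ is the average effective resistance between two points. It is finite exactly when these $t$ generate $G$. For $\gamma=0$ the inner sum equals
\begin{equation}\label{eq:lambda}
\lambda_j:=n\|\vrho-S_j\vrho\|_2^2,
\end{equation}
which measures the contrast of the image at the shift $j$. Since $\lambda_j\le2n\|\vrho\|_2^2\le2\mu_x$ and $\mu_x\ge1$, we always have
\begin{equation}\label{eq:Rlow}
\mu_x^2R_\gamma(\vx)\ge1/4.
\end{equation}

\subsection{Organization}
Section \ref{sec:main} states the results and the algorithm. Sections \ref{sec:upper} to \ref{sec:exact} prove the theorems and the corollary. Two technical lemmas are proved in Sections \ref{sec:edge} and \ref{sec:sharp}.

\section{Main Results}\label{sec:main}
In all statements $\vh$ and $\vx$ are fixed, $\|\vx\|_2=1$, and the data follow \eqref{eq:model} with admissible masks. The constant $C_0$ is sufficiently large and depends only on $\nu$.

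\subsection{General Mask Case}
The first result concerns Algorithm \ref{alg} in Section \ref{sec:alg}. The algorithm uses only the observations, $\sigma$, $\nu$ and a moment parameter $q$.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:snr} for all $k\in G$. Let $q\ge2$ and $\gamma=C_0\sqrt{q\Lambda/L}$, and suppose that $R_\gamma(\vx)<\infty$. There is an event $\cE$ of probability at least $1-(nL)^{-2}$ on which the output $(\vh^\#,\vrho^\#)$ of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:form}
\widehat{h^\#}(k)=\alpha\chi_\tau(k)\,\widehat h(k)\,(1+\varepsilon(k)),\qquad k\in G,
\end{equation}
with random $\tau\in G$ and $|\alpha|=1$, where
\begin{equation}\label{eq:upper}
\max_k\|\mathbf 1_\cE\,\varepsilon(k)\|_{L^q}+\Big\|\mathbf 1_\cE\|\vrho^\#-S_{-\tau}\vrho\|_1\Big\|_{L^q}\lesssim\mu_x\sqrt{\frac{qR_\gamma(\vx)}L}.
\end{equation}
In particular, for $q=2$,
\begin{equation}\label{eq:mse}
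\E\dist(\vh^\#,\vh)^2\lesssim\frac{\mu_x^2R_\gamma(\vx)}L.
\end{equation}
On $\cE$ the algorithm uses $O(\mu_x^2nL^2)$ operations.
\end{thm}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\begin{remark}
The coherence $\mu$ of the kernel does not appear. Masks with an unknown nonzero mean, such as $\{0,1\}$-valued masks, are covered after passing to the differences $\vy_{2l-1}-\vy_{2l}$ and rescaling.
\end{remark}

The next theorem shows that the resistance is an obstruction for every method. Let $\mathcal H$ be the set of kernels with $|\widehat h(k)|=1$ for all $k$.

\begin{thm}\label{thm:lower}
Let $g\sim\mathcal{CN}(0,1)$ and $\sigma\ge0$, and assume that $\min_j|x_j|^2\ge\beta/n$ with $\beta>0$. Every estimator $\vh^\#$, even one that knows $\vx$, satisfies
\[
\sup_{\vh\in\mathcal H}\E\dist(\vh^\#,\vh)^2\ge c\min\Big\{1,\frac{\beta^2R_0(\vx)}L\Big\},
\]
where $c>0$ is an absolute constant.
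\end{thm}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

To compare the two bounds, we fix an object and let the resolution grow. A \emph{scene} is a bounded probability density $f$ on the torus $\mathbb R^D/\Z^D$. It is \emph{aperiodic} if no nonzero translation of the torus preserves it. We say that $\vx$ \emph{samples} $f$ if
\[
|x_j|^2=\int_{(j+[0,1)^D)/N}f\qquad\text{for all }j\in G.
\]
The phases of $\vx$ are arbitrary. Put
\[
\mathfrak r(n):=\begin{cases}n,&D=1,\\ \log n,&D=2,\\ 1,&D\ge3.\end{cases}
\]

\begin{coro}\label{cor}
Let $\vx$ sample a scene $f$, and let $N$ be large enough in terms of $f$. The constants below depend only on $f$ and $\nu$.
\begin{enumerate}[(a)]
\item Suppose that $f$ is aperiodic. There is $\gamma_f>0$ such that $R_\gamma(\vx)\le C\mathfrak r(n)$ for all $\gamma\le\gamma_f$. If $L\ge C\log n$ and \eqref{eq:snr} holds for all $k$, then Algorithm \ref{alg} with $q=2$ satisfies
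\[
\E\dist(\vh^\#,\vh)^2\le C\,\mathfrak r(n)/L.
\]
\item Suppose that $f$ is positive and Lipschitz, and that $g\sim\mathcal{CN}(0,1)$. Every estimator satisfies
\[
\sup_{\vh\in\mathcal H}\E\dist(\vh^\#,\vh)^2\ge c\min\{1,\mathfrak r(n)/L\}.
\]
If $D\le2$ and $L=o(\mathfrak r(n))$, the left side tends to its largest possible value $1$.
\end{enumerate}
\end{coro}
\begin{proof}
See Section \ref{sec:cor}.
\end{proof}

\begin{remark}
Let $D\le2$ and $\sigma\le1$, and let $f$ and $g$ satisfy the assumptions of both parts. Since $\dist\le1$, the minimax risk over the kernels satisfying \eqref{eq:snr} has order $\min\{1,\mathfrak r(n)/L\}$ for every $L\ge1$. Some aperiodicity is needed, because $R_0(\vx)=\infty$ whenever $\vrho$ is invariant under a nonzero shift.
\end{remark}

\begin{remark}
Theorem \ref{thm:upper} does not need an underlying scene. If $D=2$ and $\vx$ vanishes outside a square of side $N/3$, then $|r(\ee_1)|,|r(\ee_2)|\ge1/2$. Hence $R_\gamma(\vx)\lesssim\log n$ for $\gamma\le1/2$, whatever the content of the image, and $O(\mu_x^2\log n)$ masks give any fixed accuracy.
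\end{remark}

\subsection{Band-Limited Kernel Case}
Optical kernels satisfy \eqref{eq:snr} only on part of the spectrum. Let $D=2$, and let $\Omega\subset\Z^2\cap(-N/2,N/2]^2$ be a known set of at least two frequencies whose nearest-neighbour graph is connected. The set may have holes. Let $\kappa\ge4$ bound the length of the boundary walk of each bounded face of this plane graph. Let $R_\Omega$ be the largest effective resistance between two of its vertices, with unit conductances. In this setting the shift ambiguity includes fractions of a pixel.

\begin{thm}\label{thm:band}
Assume \eqref{eq:snr} only for $k\in\Omega$, and let $|r(\ee_1)|,|r(\ee_2)|\ge\gamma_0>0$. If $L\ge2C_0^2\kappa^2\gamma_0^{-2}\Lambda$, there is a polynomial-time estimator with
\[
\E\min_{\alpha\in\C,\ \tau\in\mathbb R^2}\frac{\sum_{k\in\Omega}|\alpha e^{\ii\langle\tau,k\rangle}\widehat{h^\#}(k)-\widehat h(k)|^2}{\sum_{k\in\Omega}|\widehat h(k)|^2}\lesssim\frac{\mu_x^2R_\Omega}{\gamma_0^2L}.
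\]
If $\Omega$ is a square, one may take $\kappa=4$, and $R_\Omega\lesssim\log|\Omega|$.
\end{thm}
\begin{proof}
See Section \ref{sec:band}.
\end{proof}

\subsection{Discrete Mask Case}
Let $g'$ be an independent copy of $g$, and put $p_0:=\mathbb P(g=g')$. This number is positive exactly when $g$ has an atom. It equals $1/2$ for Rademacher masks and $1/4$ for the quaternary phase masks of \cite{LX}. Differences of frames then come from inputs with many zero entries. We exploit these zeros through the convex program
\begin{equation}\label{eq:l1}
\min_{\vw\in\C^G}\ \sum_{l=1}^{\lfloor L/2\rfloor}\|\vw\circledast(\vy_{2l-1}-\vy_{2l})\|_1\qquad\text{s.t.}\quad(\vw\circledast\vh^\#)_0=1,
\end{equation}
where $\vh^\#$ is the output of Algorithm \ref{alg} with $q=4\Lambda$.

\begin{thm}\label{thm:exact}
Let $p_0>0$, and let $\widehat\vh$ have no zero entry. Put
\[
\gamma=\frac{2C_0\Lambda}{\sqrt L},\qquad \Theta=\frac{\sqrt{\mu_x}\,\Lambda}{p_0},\qquad \sigma_*=\frac{\sigma}{\min_k|\widehat h(k)|}.
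\]
Assume that
\begin{equation}\label{eq:Lexact}
L\ge C\,p_0^{-2}\mu_x^3R_\gamma(\vx)\Lambda^3\qquad\text{and}\qquad\sigma_*\le c/\Theta.
\end{equation}
Then, with probability at least $1-1/n$, every solution $\vw^\#$ of \eqref{eq:l1} satisfies
\[
\min_{\alpha\in\C,\ \tau\in G}\|\alpha\,\vw^\#\circledast\vh-\vdel_\tau\|_2\lesssim\Theta\sigma_*.
\]
\end{thm}
\begin{proof}
See Section \ref{sec:exact}.
\end{proof}

\begin{remark}
If $\sigma=0$, then $\vw^\#$ is exactly the inverse of $\vh$ up to shift and scaling. The vectors $\vw^\#\circledast\vy_l$ then give all the masked images, and they give $|\vx|$ when $|g|=1$. For an aperiodic two-dimensional scene, Corollary \ref{cor}(a) shows that the first condition in \eqref{eq:Lexact} holds once $L\ge C\log^4n$, where $C$ depends on $f$, $\nu$ and $p_0$.
\end{remark}

\subsection{The Algorithm}\label{sec:alg}
Let $P=\lceil\log_2(nL)\rceil$. Choose disjoint subsets $I_0,I_1,\dots,I_P,I_\star$ of $\{1,\dots,L\}$ with
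\[
|I_0|=|I_\star|=\lfloor L/4\rfloor,\qquad|I_m|=\Big\lfloor\frac L4\Big(2^{-m}+\frac1P\Big)\Big\rfloor\quad(1\le m\le P),
\]
and define
\[
X^m_t(k):=\frac1{|I_m|}\sum_{l\in I_m}\widehat y_l(k+t)\,\overline{\widehat y_l(k)},\qquad0\le m\le P.
\]
For $t\ne0$ the mean of $X^m_t(k)$ is $\widehat h(k+t)\overline{\widehat h(k)}\,r(t)$. Its argument is a phase difference of $\widehat\vh$ plus an unknown offset that depends only on $t$.

These differences cannot simply be added along paths. For $D=2$ a typical path has length of order $N$, which would require $L$ of order $N$. One has to average over many paths. This is delicate because the arguments are known only modulo $2\pi$, and because a small bias that varies from edge to edge can accumulate. Steps 3 and 4 below deal with these two difficulties. If some step is undefined, the algorithm returns zero.

\begin{algorithm}[ht]
\caption{Deconvolution with Unknown Masks}\label{alg}
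\begin{algorithmic}[1]
\STATE \textbf{Input}: $\vy_1,\dots,\vy_L$, $\sigma$, $\nu$ and $q\ge2$. Set $\gamma=C_0\sqrt{q\Lambda/L}$.
\STATE \textbf{Network}: Put $A(k)=(X^0_0(k)-\sigma^2)^{1/2}$, $\widetilde r(t)=|X^0_t(0)|/(A(t)A(0))$, and
\[
T=\{t\ne0:\widetilde r(t)\ge2\gamma/3\},\qquad a_t=\widetilde r(t)^2/4,\qquad\Delta=\sum_{t\in T}a_t\nabla_t^*\nabla_t.
\]
\STATE \textbf{Bias removal}: For $t\in T$ and $k\in G$, compute
\[
\vartheta_t(k)=\operatorname{Im}\sum_{p=1}^P\frac{(-1)^{p-1}}p\prod_{m=1}^p\Big(\frac{X^m_t(k)}{X^0_t(k)}-1\Big).
\]
\STATE \textbf{Curl removal}: For $s,t\in T$ and $k\in G$, compute
\begin{align*}
\omega_{s,t}(k)&=\Arg\big(X^0_s(k)X^0_t(k+s)\overline{X^0_s(k+t)X^0_t(k)}\big)+\nabla_s\vartheta_t(k)-\nabla_t\vartheta_s(k),\\
V_t&=\sgn(X^0_t)\exp\Big(\ii\vartheta_t-\ii\Delta^+\sum_{s\in T}a_s\nabla_s^*\omega_{s,t}\Big).
\end{align*}
\STATE \textbf{Integration}: Find a unimodular function $\zeta^\#$ on $G$ such that, for each $t\in T$, the ratio $\zeta^\#(k+t)\overline{\zeta^\#(k)}/V_t(k)$ does not depend on $k$.
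\STATE \textbf{Output}: $\vh^\#$ with $\widehat{h^\#}=A\zeta^\#$. With $\widehat w=1/\widehat{h^\#}$, also output
\[
\rho^\#_j=\frac1{|I_\star|}\sum_{l\in I_\star}|(\vw\circledast\vy_l)_j|^2-\frac{\sigma^2\|\vw\|_2^2}n .
\]
\end{algorithmic}
\end{algorithm}

Step 3 evaluates a Taylor expansion of the logarithm on independent subsamples. This is a known way to reduce bias in functional estimation \cite{KL}. Summing phases around elementary loops, as in Step 4, is standard in phase unwrapping \cite{GP}.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
We first state two lemmas in a form that also serves for Theorem \ref{thm:band}. Let $\Omega\subseteq G$ be a set on which \eqref{eq:snr} holds. Let $q\ge2$, and assume that $\gamma=C_0\sqrt{q\Lambda/L}\le1$. Since $P\le3\Lambda$ and $C_0$ is large,
\begin{equation}\label{eq:sizes}
|I_0|=|I_\star|\ge L/8\ge\max\{q,4\Lambda\},\qquad|I_m|\ge\frac L8\Big(2^{-m}+\frac1P\Big)\ge q\quad(1\le m\le P).
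\end{equation}
For $k\in\Omega$, put $\xi_l(k)=\widehat y_l(k)/\widehat h(k)$. For $k,k+t\in\Omega$, put
\[
E^m_t(k):=\frac1{|I_m|}\sum_{l\in I_m}\Big(\xi_l(k+t)\overline{\xi_l(k)}-\E\,\xi_l(k+t)\overline{\xi_l(k)}\Big).
\]
Then
\begin{equation}\label{eq:X}
X^m_t(k)=\widehat h(k+t)\overline{\widehat h(k)}\,\big(r(t)+E^m_t(k)\big)\ \ (t\ne0),\qquad A(k)^2=|\widehat h(k)|^2\big(1+E^0_0(k)\big).
\end{equation}

\begin{lem}\label{lem:quad}
For $2\le p\le|I_m|$ and deterministic complex coefficients $B_t(k)$,
\[
\|E^m_t(k)\|_{L^p}\lesssim\sqrt{\frac p{|I_m|}},\qquad\Big\|\sum_{k,t}B_t(k)E^m_t(k)\Big\|_{L^p}\lesssim\mu_x\sqrt{\frac p{|I_m|}}\Big(\sum_{k,t}|B_t(k)|^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\vv$ have independent entries, each distributed as $g$ or as $\mathcal{CN}(0,1)$. We claim that $\|\vv^*\vB\vv-\Tr\vB\|_{L^p}\lesssim p\|\vB\|_F$ for every matrix $\vB$ and all $p\ge2$. For the diagonal part this follows from Bernstein's inequality \cite[Section 2.8]{V}. For the off-diagonal part $\vB'$, decoupling \cite[Theorem 3.1.1]{dG} replaces one factor by an independent copy $\vv'$, at the cost of a constant in $L^p$. Two applications of the subgaussian moment bound, together with Minkowski's inequality in $L^{p/2}$, give
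\[
\|\vv^*\vB'\vv'\|_{L^p}\lesssim\sqrt p\,\big\|\|\vB'\vv'\|_2\big\|_{L^p}\lesssim p\|\vB\|_F.
\]
This proves the claim. The quadratic form is therefore subexponential. For independent copies $\vv_l$ and $2\le p\le|I|$, Bernstein's inequality yields
\begin{equation}\label{eq:quad}
\Big\|\frac1{|I|}\sum_{l\in I}\vv_l^*\vB\vv_l-\Tr\vB\Big\|_{L^p}\lesssim\|\vB\|_F\sqrt{p/|I|}.
\end{equation}

Now $\xi_l(k)=\sum_jd_{l,j}x_j\chi_j(k)+\widehat z_l(k)/\widehat h(k)$, and the $\widehat z_l(k)$ are independent $\mathcal{CN}(0,\sigma^2)$ variables. Thus $\boldsymbol\xi_l=\boldsymbol\Xi\vv_l$ for a deterministic matrix $\boldsymbol\Xi$. By \eqref{eq:snr}, its rows have squared norm at most $2$, and $\|\boldsymbol\Xi\|^2\le\mu_x+1\le2\mu_x$. The first assertion is \eqref{eq:quad} for a rank-one matrix of Frobenius norm at most $2$. The second follows from $\|\boldsymbol\Xi^*\vB\boldsymbol\Xi\|_F\le2\mu_x\|\vB\|_F$.
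\end{proof}

Define the event
\[
\cE:=\big\{|E^0_t(k)|\le\gamma/12\ \text{ whenever }k,k+t\in\Omega\big\},
\]
which depends only on the frames in $I_0$. We apply Lemma \ref{lem:quad} with $p=4\Lambda$, Markov's inequality and a union bound. For large $C_0$ this gives $\mathbb P(\cE^c)\le n^2e^{-4\Lambda}\le(nL)^{-2}$.

Call $(k,t)$ an \emph{edge} if $t\ne0$, $k,k+t\in\Omega$ and $|r(t)|\ge\gamma/3$. On $\cE$, define for each edge
\[
\eta^0_t(k):=\Arg\big(1+E^0_t(k)/r(t)\big),\qquad\eta_t(k):=\eta^0_t(k)+\vartheta_t(k),
\]
with $\vartheta_t$ given by the formula in Step 3 of the algorithm. Write $\phi(k)=\sgn\widehat h(k)$. By \eqref{eq:X},
\begin{equation}\label{eq:pilot}
\sgn X^0_t(k)=\sgn(r(t))\,\phi(k+t)\overline{\phi(k)}\,e^{\ii\eta^0_t(k)},\qquad|\eta^0_t(k)|\le\arcsin\frac{\gamma}{12|r(t)|}<\frac\pi4 .
\end{equation}

\begin{lem}\label{lem:edge}
Condition on the frames in $I_0$, and suppose that $\cE$ holds. For all real coefficients $b_t(k)$ indexed by the edges,
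\[
\Big\|\sum_{k,t}b_t(k)\,|r(t)|\,\eta_t(k)\Big\|_{L^q}\lesssim\mu_x\sqrt{\frac qL}\,\Big(\sum_{k,t}b_t(k)^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
See Section \ref{sec:edge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\Omega=G$. Since $|r(t)|\le1$ and $R_\gamma(\vx)<\infty$, we have $\gamma\le1$. We work on $\cE$.

\textbf{Step 1: The estimated network.}
With $\delta=\gamma/12$, \eqref{eq:X} gives
\[
\big|\widetilde r(t)-|r(t)|\big|\le\frac{2\delta}{1-\delta}\le\frac\gamma3\qquad(t\ne0).
\]
Hence every $t\in T$ satisfies $|r(t)|\ge\widetilde r(t)/2=\sqrt{a_t}\ge\gamma/3$. Moreover, every $t\ne0$ with $|r(t)|\ge\gamma$ lies in $T$ and has $a_t\ge|r(t)|^2/9$.

The eigenvalue of $\Delta$ on $\chi_j$ is $\sum_{t\in T}a_t|1-\chi_j(t)|^2$. It follows that $T$ generates $G$, that the kernel of $\Delta$ consists of the constants, and that
\begin{equation}\label{eq:green}
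\langle\vdel_k,\Delta^+\vdel_k\rangle=\frac1n\Tr\Delta^+\le9R_\gamma(\vx)\qquad\text{for all }k.
\end{equation}

\textbf{Step 2: An exact formula for the phase error.}
We insert \eqref{eq:pilot} into the definition of $\omega_{s,t}$. The factors $\phi$ and $\sgn r$ cancel, and the four remaining angles have a signed sum in $(-\pi,\pi)$. Therefore
\[
\omega_{s,t}=\nabla_s\eta_t-\nabla_t\eta_s
\]
as real numbers, and not only modulo $2\pi$. Put
\[
\psi:=\Delta^+\sum_{s\in T}a_s\nabla_s^*\eta_s.
\]
All the operators involved commute, so
\[
\Delta^+\sum_{s\in T}a_s\nabla_s^*\omega_{s,t}=\Delta^+\Delta\eta_t-\nabla_t\psi=\eta_t-\avg\eta_t-\nabla_t\psi.
\]
Consequently, with $\zeta:=\phi e^{\ii\psi}$ and $c_t:=\sgn(r(t))\exp(\ii\avg\eta_t)$,
\begin{equation}\label{eq:V}
V_t(k)=c_t\,\zeta(k+t)\overline{\zeta(k)},\qquad t\in T.
\end{equation}

Thus $\zeta$ solves the integration problem in the algorithm. If $\zeta^\#$ is any solution, then $\zeta^\#/\zeta$ is an eigenvector of the shifts by all $t\in T$, hence of all shifts. So $\zeta^\#=\alpha\chi_\tau\zeta$ with $|\alpha|=1$. By \eqref{eq:X}, formula \eqref{eq:form} holds with
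\begin{equation}\label{eq:eps}
1+\varepsilon(k)=\big(1+E^0_0(k)\big)^{1/2}e^{\ii\psi(k)},\qquad|\varepsilon(k)|\le|E^0_0(k)|+|\psi(k)|.
\end{equation}

\textbf{Step 3: The error of the kernel.}
For fixed $k$ we have $\psi(k)=\sum_{t\in T}\langle b_t,|r(t)|\eta_t\rangle$, where $b_t=a_t|r(t)|^{-1}\nabla_t\Delta^+\vdel_k$. These coefficients depend only on the frames in $I_0$. Since $a_t\le|r(t)|^2$,
\[
\sum_{t\in T}\|b_t\|_2^2\le\sum_{t\in T}a_t\|\nabla_t\Delta^+\vdel_k\|_2^2=\langle\vdel_k,\Delta^+\vdel_k\rangle.
\]
Lemma \ref{lem:edge} and \eqref{eq:green} give $\|\mathbf1_\cE\psi(k)\|_{L^q}\lesssim\mu_x\sqrt{qR_\gamma(\vx)/L}$. By Lemma \ref{lem:quad} and \eqref{eq:Rlow}, the same bound holds for $E^0_0(k)$. This bounds the first term in \eqref{eq:upper}.

On $\cE$ we also have
\[
\dist(\vh^\#,\vh)^2\le\frac{\sum_k|\widehat h(k)|^2|\varepsilon(k)|^2}{\sum_k|\widehat h(k)|^2}.
\]
The complement of $\cE$ contributes at most $(nL)^{-2}$ to the expectation, which is absorbed by \eqref{eq:Rlow}. This proves \eqref{eq:mse}.

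\textbf{Step 4: The error of the image.}
Condition on all frames outside $I_\star$, and put $\vu=\vw\circledast\vh$. Then $\widehat u=\overline\alpha\chi_{-\tau}/(1+\varepsilon)$, and $|\widehat u|\le2$ by \eqref{eq:eps}. The conditional mean of $\vrho^\#$ is $|\vu|^2\circledast\vrho$, and
\[
\big\||\vu|^2\circledast\vrho-S_{-\tau}\vrho\big\|_1\le\big\||\vu|^2-\vdel_{-\tau}\big\|_1\le3\|\vu-\overline\alpha\vdel_{-\tau}\|_2\le6\big(\avg_k|\varepsilon(k)|^2\big)^{1/2}.
\]
Let $v_j$ be the conditional variance of $(\vw\circledast\vy_l)_j$ for $l\in I_\star$. By \eqref{eq:snr},
\[
\sum_jv_j=\|\vu\|_2^2+\sigma^2\|\vw\|_2^2\le8.
\]
By \eqref{eq:quad}, the deviation of $\rho^\#_j$ from its conditional mean has $L^q$ norm at most $Cv_j\sqrt{q/L}$. We sum over $j$ and use Step 3 and \eqref{eq:Rlow}. This bounds the second term in \eqref{eq:upper}.

\textbf{Step 5: The cost.}
The integration can be carried out as follows. A breadth-first search writes each $\ee_a$ as a combination of elements of $T$ with coefficients in $\{0,\dots,N-1\}$. The rule $V_{s+t}(k)=V_s(k)V_t(k+s)$ preserves the form \eqref{eq:V}, so repeated doubling produces functions $V_{\ee_a}$ of that form. The product of $V_{\ee_a}$ along the $a$-th coordinate axis is $c_{\ee_a}^N$. After dividing $V_{\ee_a}$ by any $N$-th root of this product, its constant is an $N$-th root of unity. The constants then equal $\chi_\tau(\ee_a)$ for some $\tau$. Multiplying along paths from $0$ gives $\overline{\zeta(0)}\chi_\tau\zeta$.

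Since $\sum_t|r(t)|^2=n\|\vrho\|_2^2\le\mu_x$, we have $|T|\le9\mu_x/\gamma^2\le\mu_xL$. With the fast Fourier transform, the total cost is $O(n(L+|T|)(|T|+\log n))=O(\mu_x^2nL^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
An estimator can add noise to its data, so we may assume that $\sigma=0$ and allow randomized estimators. Draw $\widehat h(k)=e^{\ii\theta(k)}$ with independent uniform angles $\theta(k)$. In this section and the next, $\E$ includes this prior.

To remove the shift and the scaling, define for $k,s,t\in G$
\[
\Pi_{k,s,t}(v):=v(k)\,\overline{v(k+s)}\,\overline{v(k+t)}\,v(k+s+t).
\]
This quantity does not change when $v$ is multiplied by a character or by a unimodular constant. Fix positive numbers $\lambda'_j=\lambda'_{-j}\ge\lambda_j$ for $j\ne0$, with $\lambda_j$ as in \eqref{eq:lambda}, and put
\[
R':=\frac1n\sum_{j\ne0}\frac1{\lambda'_j},\qquad Q_{s,t}:=\frac1n\sum_{j\ne0}\frac{|1-\chi_j(s)|^2|1-\chi_j(t)|^2}{\lambda'_j}.
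\]

\begin{lem}\label{lem:two}
Under the assumptions of Theorem \ref{thm:lower}, every statistic $F$ with $|F|\le1$ satisfies
\[
\E|F-\Pi_{k,s,t}(\widehat h)|^2\ge c\min\Big\{1,\frac{\beta^2Q_{s,t}}L\Big\},\qquad\big|\E\,F\,\overline{\Pi_{k,s,t}(\widehat h)}\big|\le3\sqrt{\frac L{\beta^2Q_{s,t}}}.
\]
\end{lem}
\begin{proof}
We may assume that $Q:=Q_{s,t}>0$. Let $\mathbb P_\theta$ be the law of the data given $\theta$. For a real function $\varphi$ on $G$, let $\boldsymbol U$ be convolution with $\vu$, where $\widehat u=e^{\ii\varphi}$. After a common unitary change of variables, one frame has covariance $\operatorname{diag}(\vrho)$ under $\mathbb P_\theta$ and $\boldsymbol U\operatorname{diag}(\vrho)\boldsymbol U^*$ under $\mathbb P_{\theta+\varphi}$.

For two centered circular Gaussian laws, the two Kullback--Leibler divergences add up to $\Tr(\Sigma_1^{-1}\Sigma_2)+\Tr(\Sigma_2^{-1}\Sigma_1)-2n$. Here this sum is
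\begin{align*}
\sum_j|u_j|^2\sum_i\frac{(\rho_i-\rho_{i-j})^2}{\rho_i\rho_{i-j}}&\le\frac n{\beta^2}\sum_j|u_j|^2\lambda_j=\frac1{\beta^2}\sum_{t'}|r(t')|^2\|\nabla_{t'}e^{\ii\varphi}\|_2^2\\
&\le\frac1{\beta^2}\sum_{t'}|r(t')|^2\|\nabla_{t'}\varphi\|_2^2\le\frac{\langle\varphi,\Delta'\varphi\rangle}{\beta^2}.
\end{align*}
The operator $\Delta'$ is real and symmetric, with eigenvalue $\lambda'_j$ on $\chi_j$ for $j\ne0$ and eigenvalue $0$ on the constants.

Let $\vb=\vdel_k-\vdel_{k+s}-\vdel_{k+t}+\vdel_{k+s+t}$. Then $\Pi_{k,s,t}(\widehat h)=e^{\ii\langle\vb,\theta\rangle}$ and $\langle\vb,(\Delta')^+\vb\rangle=Q$. For $a>0$, choose $\varphi=aQ^{-1}(\Delta')^+\vb$. This gives $\langle\vb,\varphi\rangle=a$ and $\langle\varphi,\Delta'\varphi\rangle=a^2/Q$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+\varphi})\le a\sqrt{L/(2\beta^2Q)}\qquad\text{for every }\theta.
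\end{equation}

First take $a^2=\min\{1,\beta^2Q/(2L)\}$, so that this distance is at most $1/2$. The two laws then have a common part of mass at least $1/2$. Since $|F-z|^2+|F-z'|^2\ge|z-z'|^2/2$,
\[
\E_\theta|F-e^{\ii\langle\vb,\theta\rangle}|^2+\E_{\theta+\varphi}|F-e^{\ii\langle\vb,\theta+\varphi\rangle}|^2\ge\tfrac14|1-e^{\ii a}|^2.
\]
The prior is invariant under $\theta\mapsto\theta+\varphi$, so averaging over $\theta$ gives the first assertion.

Next take $a=\pi$. The same invariance shows that $2\,\E F\overline{\Pi_{k,s,t}(\widehat h)}$ is the prior mean of $(\E_\theta F-\E_{\theta+\varphi}F)e^{-\ii\langle\vb,\theta\rangle}$. Its modulus is at most twice the bound in \eqref{eq:tv}. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\alpha,\tau$ attain $\dist(\vh^\#,\vh)$, and put $v=\sgn(\alpha)\chi_\tau\sgn\widehat{h^\#}$. Then $v(k)$ is a point of the unit circle nearest to $\alpha\chi_\tau(k)\widehat{h^\#}(k)$. Hence $\avg_k|v(k)-\widehat h(k)|^2\le4\dist(\vh^\#,\vh)^2$.

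The statistic $F_{k,s,t}:=\Pi_{k,s,t}(\sgn\widehat{h^\#})$ equals $\Pi_{k,s,t}(v)$. Replacing its four unimodular factors one at a time gives
\[
\avg_{k,s,t}|F_{k,s,t}-\Pi_{k,s,t}(\widehat h)|^2\le64\dist(\vh^\#,\vh)^2.
\]
We have $\avg_{s,t}Q_{s,t}=4R'$ and $0\le Q_{s,t}\le16R'$. By concavity,
\[
\avg_{s,t}\min\{1,\beta^2Q_{s,t}/L\}\ge\tfrac14\min\{1,\beta^2R'/L\}.
\]
Lemma \ref{lem:two} now yields $\E\dist(\vh^\#,\vh)^2\ge c\min\{1,\beta^2R'/L\}$. Take $\lambda'_j=\lambda_j+\epsilon$ and let $\epsilon\downarrow0$. This also covers the case $R_0(\vx)=\infty$.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec:cor}
In this section constants may depend on $f$. We have $\mu_x\le\|f\|_\infty$, and
\begin{equation}\label{eq:sum}
\frac1n\sum_{j\ne0}\frac{N^2}{|j|^2}\asymp\mathfrak r(n).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor}]
\textbf{Step 1: The upper bound.}
The support of $\widehat f$ generates $\Z^D$. Otherwise some nonzero point of the torus would annihilate this support and would be a period of $f$. Choose a finite generating subset $T_0$ of the support, and put $\gamma_f=\frac12\min_{T_0}|\widehat f|$.

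We have $|r(t)-\widehat f(t)|\le2\pi\|t\|_1/N$. So for large $N$ the elements of $T_0$ are distinct modulo $N$ and satisfy $|r(t)|\ge\gamma_f$. Each $\ee_a$ is a fixed integer combination of elements of $T_0$, whence
\[
\sum_{t\in T_0}|1-\chi_j(t)|^2\gtrsim\sum_{a=1}^D|1-\chi_j(\ee_a)|^2\gtrsim|j|^2/N^2.
\]
By \eqref{eq:sum}, $R_\gamma(\vx)\lesssim\mathfrak r(n)$ for $\gamma\le\gamma_f$. If $L\ge C\log n$, then $C_0\sqrt{2\Lambda/L}\le\gamma_f$, and \eqref{eq:mse} proves (a).

\textbf{Step 2: The lower bound.}
If $f$ is positive and Lipschitz, we can take $\beta=\min f$. Also $|\rho_i-\rho_{i-j}|\lesssim|j|/(nN)$, so $\lambda_j\le\lambda'_j:=C|j|^2/N^2$. Hence $R_0(\vx)\ge R'\asymp\mathfrak r(n)$, and Theorem \ref{thm:lower} gives the first claim in (b).

\textbf{Step 3: Vanishing correlation.}
Let $D\le2$ and $L=o(R')$. We may assume that $\|\vh^\#\|_2=1$. With $v=\widehat{h^\#}\,\overline{\widehat h}$, we have
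\[
1-\dist(\vh^\#,\vh)^2=\max_\tau|\avg_kv(k)\chi_\tau(k)|^2.
\]
For every function $v$ on $G$,
\begin{equation}\label{eq:U2}
\sum_\tau|\avg_kv(k)\chi_\tau(k)|^4=\avg_{k,s,t}\Pi_{k,s,t}(v)\le\big(\avg|v|^{4/3}\big)^3.
\end{equation}
The equality follows from orthogonality, and the inequality is that of Hausdorff and Young.

Let $M_{k,s,t}$ be the conditional mean of $\Pi_{k,s,t}(\widehat h)$ given the data. Applied to $|\widehat{h^\#}|^{3/2}$, \eqref{eq:U2} gives $\avg_{k,s,t}|\Pi_{k,s,t}(\widehat{h^\#})|^{3/2}\le1$. By H\"older's inequality and $|M_{k,s,t}|\le1$,
\begin{equation}\label{eq:holder}
\E\big(1-\dist(\vh^\#,\vh)^2\big)^2\le\E\avg_{k,s,t}\Pi_{k,s,t}(\widehat{h^\#})\overline{M_{k,s,t}}\le\big(\avg_{k,s,t}\E|M_{k,s,t}|\big)^{1/3}.
\end{equation}
Lemma \ref{lem:two} with $F=\sgn M_{k,s,t}$ gives $\E|M_{k,s,t}|\lesssim\sqrt{L/Q_{s,t}}$. It remains to show that $Q_{s,t}$ is comparable to $R'$ for most pairs $(s,t)$.

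Fix $\epsilon>0$, and let $s,t$ be independent and uniform. For $j\ne0$, the value $\chi_j(s)$ is uniform on a group of roots of unity of order at least $N/|j|$. Thus $\mathbb P(|1-\chi_j(s)|\le\epsilon)\le\epsilon+|j|/N$. Give $j$ the probability weight $\pi_j=(nR'\lambda'_j)^{-1}$. For $D\le2$,
\[
\sum_{j\ne0}\pi_j\frac{|j|}N=\frac{\sum_{j\ne0}|j|^{-1}}{N\sum_{j\ne0}|j|^{-2}}\longrightarrow0.
\]
Let $W$ be the total weight of those $j$ for which $|1-\chi_j(s)|\le\epsilon$ or $|1-\chi_j(t)|\le\epsilon$. Then $Q_{s,t}\ge\epsilon^4(1-W)R'$. By Markov's inequality, $W\le1/2$ for all but a fraction $4\epsilon+o(1)$ of the pairs. The last average in \eqref{eq:holder} is therefore at most $4\epsilon+o(1)$. Since $\epsilon$ is arbitrary, $\E\dist(\vh^\#,\vh)^2\to1$.
\end{proof}

\section{Proof of Theorem \ref{thm:band}}\label{sec:band}
\begin{proof}[Proof of Theorem \ref{thm:band}]
We use the notation of Section \ref{sec:upper} with $q=2$. The assumption on $L$ says that $\gamma\le\gamma_0/\kappa$. So every pair $(k,\ee_a)$ that joins two points of $\Omega$ is an edge in the sense of that section, and we use only these edges. On $\cE$, \eqref{eq:pilot} gives $|\eta^0|<\pi/\kappa$ on each of them.

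Multiply the numbers $\sgn X^0$ around the boundary of a bounded face, conjugating on edges that are traversed backwards. A closed walk in $\Z^2$ makes equally many forward and backward steps in each direction, so the factors $\phi$ and $\sgn r$ cancel. The argument of the product is therefore exactly the circulation of $\eta^0$. Adding the circulation of $\vartheta$ gives the circulation of $\eta$.

The face boundaries span the cycle space of the graph. By solving a linear system we can thus compute the orthogonal projection $\eta^\circ$ of $\eta$ onto the cycle space. The remainder $\eta-\eta^\circ$ is the gradient of a function $\psi$ on $\Omega$, which we normalize by $\psi(k_0)=0$ at a fixed vertex $k_0$. With $\tau_a=\Arg r(\ee_a)$ and $\zeta(k)=\phi(k)e^{\ii\psi(k)+\ii\langle\tau,k\rangle}$,
\[
\sgn(X^0_{\ee_a}(k))\exp\big(\ii\vartheta_{\ee_a}(k)-\ii\eta^\circ_{\ee_a}(k)\big)=\zeta(k+\ee_a)\overline{\zeta(k)}.
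\]
The left side is known. Multiplying along a spanning tree gives $\zeta^\#=\overline{\zeta(k_0)}\zeta$, and we output $\widehat{h^\#}=A\zeta^\#$ on $\Omega$.

Let $b$ be the unit current flow from $k_0$ to $k$. It is orthogonal to the cycle space, so $\psi(k)=\langle b,\eta\rangle$. Its energy is $\|b\|_2^2\le R_\Omega$. Lemma \ref{lem:edge} gives
\[
\E\,\mathbf 1_\cE\,\psi(k)^2\lesssim\frac{\mu_x^2R_\Omega}{\gamma_0^2L}.
\]
Since $R_\Omega\ge1/4$, the amplitude error and the event $\cE^c$ are absorbed as in Step 3 of Section \ref{sec:upper}. This proves the error bound.

On a square of side $N'$, the Laplacian has orthonormal cosine eigenfunctions indexed by $j\in\{0,\dots,N'-1\}^2$. They are bounded by $2/N'$, and their eigenvalues are at least $4\|j\|_2^2/N'^2$. Hence $R_\Omega\lesssim\sum_{j\ne0}\|j\|_2^{-2}\lesssim\log N'$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}
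Let $L'=\lfloor L/2\rfloor$. For $l\le L'$, put $\vd'_l=(\vd_{2l-1}-\vd_{2l})/\sqrt2$ and $\vs_l=\vd'_l\odot\vx$. The entries of the $\vd'_l$ are independent, symmetric and subgaussian with variance one, and each vanishes with probability $p_0$. We have
\[
(\vy_{2l-1}-\vy_{2l})/\sqrt2=\vh\circledast(\vs_l+\vz'_l),
\]
where the Fourier coefficients of the $\vz'_l$ are independent centered Gaussian variables with variance at most $\sigma_*^2$. Define
\[
\Phi(\vu):=\sum_{l\le L'}\|\vu\circledast\vs_l\|_1.
\]

\begin{lem}\label{lem:sharp}
There is $c_1>0$ such that, if $L\ge C\Theta^2\Lambda$, the following hold with probability at least $1-4(nL)^{-2}$. First, $\Phi(\vdel_0)\le L\sqrt n$. Second, for all $\vu=u_0\vdel_0+\vv$ with $v_0=0$,
\[
\Phi(\vu)\ge|u_0|\Phi(\vdel_0)+\frac{c_1}\Theta L\sqrt n\,\|\vv\|_2,\qquad\sum_{l\le L'}\|\vu\circledast\vz'_l\|_1\le\sigma_*L\sqrt n\,\|\vu\|_2.
\]
\end{lem}
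\begin{proof}
See Section \ref{sec:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By \eqref{eq:Rlow}, condition \eqref{eq:Lexact} implies the assumption of Lemma \ref{lem:sharp}. It also implies \eqref{eq:snr}. We apply Theorem \ref{thm:upper} with $q=4\Lambda$, Markov's inequality and a union bound over $k$. With probability at least $1-2(nL)^{-2}$, \eqref{eq:form} holds and
\[
\varepsilon_*:=\max_k|\varepsilon(k)|\lesssim\mu_x\sqrt{\Lambda R_\gamma(\vx)/L}.
\]
For suitable constants in \eqref{eq:Lexact}, both $\varepsilon_*$ and $\sigma_*$ are then at most $\min\{1/2,c_1/(8\Theta)\}$. This event and the event of Lemma \ref{lem:sharp} hold together with probability at least $1-1/n$. The rest of the proof is deterministic, so it does not matter that the same frames are used twice.

Let $\varepsilon_0=\avg_k\varepsilon(k)$, and make the invertible change of variables
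\[
\vu=(1+\varepsilon_0)\,\alpha\,S_\tau(\vw\circledast\vh)=u_0\vdel_0+\vv,\qquad v_0=0.
\]
The objective in \eqref{eq:l1} becomes a positive multiple of $\sum_l\|\vu\circledast(\vs_l+\vz'_l)\|_1$. The constraint becomes
\[
u_0+(1+\varepsilon_0)^{-1}\avg_k\widehat v(k)\varepsilon(k)=1.
\]
Thus $\vdel_0$ is feasible. Every feasible point satisfies $|u_0-1|\le2\varepsilon_*\|\vv\|_2$, and hence $\|\vu-\vdel_0\|_2\le2\|\vv\|_2$.

Comparing a minimizer $\vu$ with $\vdel_0$ and using Lemma \ref{lem:sharp}, we obtain
\[
|u_0|\Phi(\vdel_0)+\frac{c_1}\Theta L\sqrt n\|\vv\|_2\le\Phi(\vu)\le\Phi(\vdel_0)+\sigma_*L\sqrt n\,(2+2\|\vv\|_2).
\]
Since $\Phi(\vdel_0)\le L\sqrt n$, this gives $(c_1/\Theta-2\varepsilon_*-2\sigma_*)\|\vv\|_2\le2\sigma_*$. Therefore $\|\vu-\vdel_0\|_2\le8\Theta\sigma_*/c_1$.
\end{proof}

\section{Proof of Lemma \ref{lem:edge}}\label{sec:edge}
\begin{proof}[Proof of Lemma \ref{lem:edge}]
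All norms are conditional on the frames in $I_0$. We suppress the edge $(k,t)$ from the notation, and $\|b\|_2$ is the Euclidean norm of the coefficients. For $1\le m\le P$, \eqref{eq:X} gives
\[
W^m:=\frac{X^m}{X^0}-1=M+\frac{E^m}{r+E^0},\qquad M:=-\frac{E^0}{r+E^0}.
\]
On $\cE$ we have $|r+E^0|\ge\frac34|r|\ge\gamma/4$ and $|M|\le1/3$. By Lemma \ref{lem:quad} and \eqref{eq:sizes}, for large $C_0$,
\begin{equation}\label{eq:W}
\|W^m\|_{L^q}\le\frac13+\frac C\gamma\sqrt{\frac{qP}L}\le\frac12.
\end{equation}

Since $1+M=(1+E^0/r)^{-1}$, we have $\eta^0=-\operatorname{Im}\log(1+M)$. Expanding the logarithm gives
\begin{equation}\label{eq:eta}
\eta=\operatorname{Im}\sum_{p=1}^P\frac{(-1)^{p-1}}p\big(W^1\cdots W^p-M^p\big)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le3^{-P}\le\frac1{nL}.
\end{equation}
Here $M^p$ is a power, while the superscript of $W$ is a batch index. There are at most $n^2$ edges, so the remainders contribute at most $\|b\|_2/L$ to the sum in the lemma.

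For the main terms we use the telescoping identity
\[
W^1\cdots W^p-M^p=\sum_{m=1}^pW^1\cdots W^{m-1}\,\frac{E^m}{r+E^0}\,M^{p-m}.
\]
Fix $m\le p$. After multiplication by $b|r|$ and summation over the edges, the $m$-th term equals
\[
Y_{p,m}:=\sum_{\text{edges}}BE^m,\qquad B:=\frac{b\,|r|}{r+E^0}\,W^1\cdots W^{m-1}M^{p-m}.
\]
The coefficients $B$ are independent of the frames in $I_m$. By the independence of the batches and \eqref{eq:W}, each of them satisfies $\|B\|_{L^q}\le\frac43\,2^{1-p}|b|$. Minkowski's inequality in $L^{q/2}$ then gives
\[
\Big\|\Big(\sum_{\text{edges}}|B|^2\Big)^{1/2}\Big\|_{L^q}\le\tfrac43\,2^{1-p}\|b\|_2.
\]
We apply the second part of Lemma \ref{lem:quad} conditionally on $I_0,\dots,I_{m-1}$, and use $|I_m|\ge2^{-p}L/8$. This gives
\[
\|Y_{p,m}\|_{L^q}\lesssim\mu_x\sqrt{q/|I_m|}\;2^{-p}\|b\|_2\lesssim\mu_x\sqrt{q/L}\;2^{-p/2}\|b\|_2.
\]
For each $p$ there are $p$ such terms, each with weight $1/p$ in \eqref{eq:eta}. Summing the geometric series over $p$ completes the proof.
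\end{proof}

\section{Proof of Lemma \ref{lem:sharp}}\label{sec:sharp}
We use two known results. The first is the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}. Suppose that independent matrices of size at most $n$ satisfy $0\preceq\boldsymbol Q_l\preceq K\boldsymbol I$ and $\sum_l\E\boldsymbol Q_l\succeq a\boldsymbol I$. Then $\sum_l\boldsymbol Q_l\succeq\frac a2\boldsymbol I$ with probability at least $1-ne^{-a/(8K)}$.

The second is Talagrand's comparison inequality \cite[Section 8.6]{V}. Suppose that a real random vector $\boldsymbol\xi$ satisfies $\|\langle\boldsymbol\xi,\vb\rangle\|_{\psi_2}\le K\|\vb\|_2$ for all $\vb$. Let $\mathcal B$ be a bounded symmetric set, and let $\boldsymbol g$ be a standard Gaussian vector. Then, with probability at least $1-2e^{-a^2}$,
\[
\sup_{\vb\in\mathcal B}\langle\boldsymbol\xi,\vb\rangle\le CK\Big(\E\sup_{\vb\in\mathcal B}\langle\boldsymbol g,\vb\rangle+a\sup_{\vb\in\mathcal B}\|\vb\|_2\Big).
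\]

\begin{proof}[Proof of Lemma \ref{lem:sharp}]
Put $\A\vv=(\vv\circledast\vs_l)_{l\le L'}$ and $Z=\{(l,j):d'_{l,j}=0\}$. The assumption reads $L\ge C\mu_x\Lambda^3/p_0^2$. Each of the four steps below fails with probability at most $(nL)^{-2}$.

\textbf{Step 1: An $\ell_2$ lower bound on the zero set.}
Let $\boldsymbol Q_l$ be the matrix of the quadratic form $\vv\mapsto\sum_{j:\,d'_{l,j}=0}|(\vv\circledast\vs_l)_j|^2$ on the subspace $\{v_0=0\}$. On this subspace $(\vv\circledast\vs_l)_j$ is independent of $d'_{l,j}$, so $\E\boldsymbol Q_l=p_0\boldsymbol I$.

We have $\|\boldsymbol Q_l\|\le\|\widehat\vs_l\|_\infty^2$, and this exceeds $a$ with probability at most $Cne^{-ca}$. Take $K=C\Lambda$ with $C$ large, and replace $\boldsymbol Q_l$ by zero when $\|\boldsymbol Q_l\|>K$. This can only decrease $\boldsymbol Q_l$, and it changes the mean by at most $(nL)^{-1}\le p_0/2$ in norm. The matrix Chernoff inequality gives
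\begin{equation}\label{eq:l2}
\|(\A\vv)_Z\|_2^2\ge\tfrac14p_0L'\|\vv\|_2^2\qquad\text{whenever }v_0=0.
\end{equation}

\textbf{Step 2: From $\ell_2$ to $\ell_1$.}
Consider the norm
\[
\|\vy\|_\diamond:=\sup\{|\langle\vb,\vy\rangle|:\ \|\vb\|_2\le1,\ \|\vb\|_1\le\sqrt n\}.
\]
For fixed $\vv$, the quantity $\|\A\vv\|_\diamond$ is a supremum of real linear forms in the real and imaginary parts of the masks. Their coefficient vectors have norm at most $\|\vx\|_\infty\|\widehat\vv\|_\infty$. For Gaussian masks its mean is at most $\sqrt n\,\E\|\A\vv\|_\infty\lesssim\sqrt{\mu_x\Lambda}\|\vv\|_2$. By Talagrand's inequality, with probability at least $1-2e^{-a^2}$,
\begin{equation}\label{eq:tal}
\|\A\vv\|_\diamond\lesssim\sqrt{\mu_x\Lambda}\,\|\vv\|_2+a\sqrt{\mu_x/n}\,\|\widehat\vv\|_\infty.
\end{equation}

For $1\le m\le n$, consider the vectors $\vv$ such that $\widehat\vv$ has at most $m$ nonzero entries, all in $\sqrt{n/m}\,\{\pm1,\pm\ii\}$. There are at most $(4n+1)^m$ of them. Taking $a^2=Cm\Lambda$ in \eqref{eq:tal} and a union bound, we get $\|\A\vv\|_\diamond\lesssim\sqrt{\mu_x\Lambda}$ for all these vectors and all $m$. We then apply convexity separately to the real and imaginary parts of $\widehat\vv$. This shows that
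\[
\|\A\vv\|_\diamond\lesssim\sqrt{\mu_x\Lambda}\,\sqrt{m/n}\,\|\widehat\vv\|_\infty\qquad\text{whenever $\widehat\vv$ is $m$-sparse}.
\]

For general $\vv$, let $v^*_1\ge v^*_2\ge\cdots$ be the moduli of the entries of $\widehat\vv$. Split $\widehat\vv$ into the blocks of ranks $[2^i,2^{i+1})$. There are $O(\Lambda)$ blocks, and $\sum_i2^i(v^*_{2^i})^2\le2n\|\vv\|_2^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:diamond}
\|\A\vv\|_\diamond\lesssim\sqrt{\mu_x}\,\Lambda\|\vv\|_2\qquad\text{for all }\vv.
\end{equation}

Now let $\vv\ne0$ with $v_0=0$, and let $\vb$ be $(\A\vv)_Z$ extended by zero. Then
\[
\|\vb\|_2^2=\langle\vb,\A\vv\rangle\le\|\A\vv\|_\diamond\max\{\|\vb\|_2,\|\vb\|_1/\sqrt n\}.
\]
By \eqref{eq:l2}, \eqref{eq:diamond} and the assumption on $L$, we have $\|\vb\|_2>\|\A\vv\|_\diamond$. The maximum is therefore attained by its second term, and
\begin{equation}\label{eq:l1low}
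\|(\A\vv)_Z\|_1\ge\frac{\sqrt n\,\|\vb\|_2^2}{\|\A\vv\|_\diamond}\ge\frac{2c_1}\Theta L\sqrt n\,\|\vv\|_2
\end{equation}
for a suitable $c_1>0$.

\textbf{Step 3: The linear term.}
Let $\varsigma_{l,j}=s_{l,j}/|s_{l,j}|$ if $s_{l,j}\ne0$, and let $\varsigma_{l,j}=0$ otherwise. By convexity and Parseval's identity,
\[
\Phi(\vdel_0+\vv)-\Phi(\vdel_0)\ge\|(\A\vv)_Z\|_1+\operatorname{Re}\avg_k\widehat v(k)J(k),\qquad J(k):=\sum_{l\le L'}\overline{\widehat\varsigma_l(k)}\,\widehat s_l(k).
\]
The variables $\widehat\varsigma_l(k)/\sqrt n$ and $\widehat s_l(k)$ have bounded subgaussian norms, so their product is subexponential. Bernstein's inequality gives $|J(k)-\E J(k)|\lesssim\sqrt{nL\Lambda}$ for all $k$.

The mean $\E J(k)=L'\,\E\|\vs_1\|_1$ does not depend on $k$, and $\avg_k\widehat v(k)=v_0=0$. The linear term therefore has modulus at most $C\sqrt{nL\Lambda}\|\vv\|_2$. Since $L\ge C\Theta^2\Lambda$, this is at most half of the right side of \eqref{eq:l1low}. This proves the lower bound on $\Phi$ for $u_0=1$. The case $u_0\ne0$ follows by homogeneity, and the case $u_0=0$ by continuity.

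\textbf{Step 4: The upper bounds.}
By Bernstein's inequality, $\sum_l|\widehat s_l(k)|^2\le2L'$ and $\sum_l|\widehat{z'_l}(k)|^2\le2L'\sigma_*^2$ for all $k$. The Cauchy--Schwarz inequality and Parseval's identity give $\Phi(\vdel_0)\le\sqrt{nL'}\sqrt{2L'}\le L\sqrt n$. In the same way, $\sum_l\|\vu\circledast\vz'_l\|_1\le\sigma_*L\sqrt n\|\vu\|_2$ for all $\vu$.
\end{proof}

\end{document}
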